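# ERGODIC CONTROL OF DIFFUSIONS WITH JUMPS WITHOUT THE DOEBLIN CONDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long run average control of a Markov process which has an invariant probability $m$ and a spectral gap in $L^2(m)$. Bounded controls act through Girsanov's transformation on the drift and on the jump intensities, the latter by factors bounded away from zero. No transition density, strong Feller property or reversibility is assumed.

For $2\le p<\infty$, the vanishing discount method converges in $L^p(m)$ at a linear rate, uniformly over costs, if and only if each stationary feedback, taken separately, is Abel ergodic in operator norm. In that case the ergodic Hamilton-Jacobi-Bellman equation has a unique normalized $L^p$ solution, which yields a feedback that is optimal from almost every state.

This holds for large $p$ whenever the relative entropy rate of the controls is bounded by a number smaller than a constant $\beta_*$ of the uncontrolled process. Examples show that $\beta_*$ cannot be increased in general. For symmetric ergodic Lévy processes on a torus we prove a converse above $2\beta_*$, for feedbacks which may slow down jumps by arbitrary factors.

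**Key words and phrases:** Ergodic control, jump diffusion, Doeblin condition, spectral gap, relative entropy, Girsanov transformation, Hamilton-Jacobi-Bellman equation.

**2020 AMS Subject Classification.** Primary: 93E20, 60J76. Secondary: 49L20, 37A30, 60B15.

# Introduction

Menaldi and Robin [16] solved the ergodic control problem for a reflected diffusion with jumps in three steps. Estimates on the Green function give the Doeblin condition. This condition survives a Girsanov transformation. It then bounds the discounted problems as the discount vanishes.

The first step needs a smoothing noise. If the noise is degenerate or infinite dimensional, every transition probability may be singular to the invariant measure, and then the Doeblin condition is false. We ask what is really needed, and how strong a control an ergodic process can bear.

Assume that the uncontrolled process has a spectral gap in $L^2(m)$, and that the controls are bounded and multiply the jump intensities by factors bounded away from zero. We prove the following.

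1. *A necessary and sufficient condition* (Theorem 3.2). The discounted values converge in $L^p$, $2\le p<\infty$, at a linear rate and uniformly over costs, if and only if the Abel means of each feedback converge in operator norm. No uniformity over feedbacks is assumed; it follows. The Hamilton-Jacobi-Bellman (HJB) equation is then well posed, and it gives a feedback which is optimal from almost every state.

2. *A threshold* (Theorem 2.2, Corollary 3.5). Let $\beta_*$ be the rate at which the uncontrolled semigroup contracts functions of small support. If the entropy rate of the controls is at most $\beta<\beta_*$, the above condition holds for all large $p$. For Lévy processes on compact Lie groups, every such feedback has exactly one invariant probability, even if the process lives on countable orbits (Theorem 2.3).

The constant $\beta_*$ is the exact threshold for a reflected Brownian motion with drift and for a pure jump process on $SO(3)$. For every symmetric ergodic Lévy process on a torus, it is the threshold for the existence of invariant densities up to a factor two, provided that jumps may be slowed down by arbitrary factors (Theorem 4.4).

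Earlier work on ergodic control with jumps or in infinite dimensions relies on elliptic regularity and stability hypotheses (Arapostathis et al. [2]), on uniform ergodicity (Cohen and Hu [7]), on dissipativity (Fuhrman et al. [9]), or on coupling in total variation (Debussche et al. [8], Cohen and Fedyashov [6]). Finite horizon HJB equations in $L^2(m)$ are treated by Goldys and Gozzi [10]. For nondegenerate diffusions in $\mathbb R^d$, Arapostathis and Borkar [1] showed that stability of each feedback implies uniform stability. Our first result is a counterpart of theirs which uses no regularity.

For a single Girsanov transform, invariant densities and spectral gaps are known under hypercontractivity and related integrability hypotheses (Shigekawa [19], Bogachev et al. [5], Hino [13], Wu [20], Gong and Wu [11]). The norm behind $\beta_*$ is the tail norm of the last three papers. To our knowledge, the entropy threshold with its optimal constant, the converse, and the nonlinear theory are new. There is also an analogy with the link between spectral gaps and uniqueness of invariant means (Rosenblatt [18]).

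The plan is the following.

**Section 1** describes the process, the constant $\beta_*$ and the change of probability.

**Section 2** states the control problem and studies invariant measures below the threshold.

**Section 3** treats the HJB equation.

**Section 4** contains the examples and the converse.

# 1 Basic Properties

## 1.1 The Uncontrolled Process

On a canonical space with filtration $(F_t)$ and laws $P_x$ we are given:

- a càdlàg process $X$ in a Polish space $E$, with $X_0=x$;
- a finite or countable, possibly empty, family $W$ of independent Wiener processes;
- an integer-valued random measure $\mu(dt,dz)$ with compensator $M(X_{t-},dz)\,dt$. We write $\tilde\mu$ for the compensated measure.

Given $F_s$, the process $X_{s+\cdot}$ together with the increments of $W$ and $\mu$ after $s$ has law $P_{X_s}$.

Let $\Phi_t$ be the semigroup of $X$ and let $m$ be an invariant probability. Norms $\|\cdot\|_p$, densities and the words "almost everywhere" refer to $m$. We write $m(\varphi)=\int\varphi\,dm$ and $q=p/(p-1)$.

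Let $L$ be the generator of $\Phi_t$ in $L^2$, with domain $\mathcal D$. For $u\in\mathcal D$ the process

$$N^u_t=u(X_t)-u(X_0)-\int_0^tLu(X_s)\,ds$$

has a càdlàg modification, which is a $P_m$-martingale of variance $-2t(Lu,u)$.

A *field* is a Borel pair $h=(g(x),c(x,z))$ with $h(x)\in\ell^2\oplus L^2(M(x,\cdot))$. The scalar product and norm of this space are written $h\cdot h'$ and $|h|$. We assume that the orthogonal projection of $N^u$ on the stochastic integrals with respect to $(W,\tilde\mu)$ has integrand $Du(X_{t-})$, for some field $Du$. Then $D$ is linear and

$$\|Du\|_2^2\le-2(Lu,u).\tag{1.1}$$

By (1.1) it suffices to check this assumption on a core. For a diffusion with jumps and dispersion matrix $\sigma$, Itô's formula gives $Du=(\sigma^*\nabla u,\ u(\cdot+z)-u)$.

Our ergodicity hypothesis is the *spectral gap*

$$\|\Phi_t-m\|_{L^2\to L^2}\to0\quad\text{as }t\to\infty.\tag{1.2}$$

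By interpolation the same convergence then holds in $L^p$, $1<p<\infty$.

**Definition 1.1** The constant $\beta_*\in[0,\infty]$ is the supremum of the numbers $\gamma\ge0$ for which there exist $p_0\in(1,\infty)$ and $T,\delta>0$ such that

$$\|\Phi_T\varphi\|_{p_0}\le e^{-\gamma T}\|\varphi\|_{p_0}\quad\text{whenever }m(\varphi\ne0)\le\delta.\tag{1.3}$$

**Comments.** With the supremum norm in place of $\|\cdot\|_{p_0}$, and $\gamma>0$, (1.3) is Doeblin's original condition. We will use two lower bounds.

(i) If the norm in (1.2) is at most $Ce^{-\gamma t}$, then $\beta_*\ge\gamma$. Indeed, $|m(\varphi)|\le\delta^{1/2}\|\varphi\|_2$ for $\varphi$ as in (1.3). In particular, (1.2) implies $\beta_*>0$.

(ii) If some $\Phi_T$ is compact on $L^2$, or maps $L^2$ into $L^{p_0}$ with $p_0>2$, then $\beta_*=\infty$. Indeed, unit vectors of $L^2$ with vanishing supports tend weakly to zero, and those of $L^{p_0}$ tend to zero in $L^2$. This covers all hypercontractive processes, in any dimension.

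## 1.2 Change of Probability

Put $\Lambda(s)=s\log s-s+1$. The *entropy rate* of $h=(g,c)$ at $x$ is

$$\eta(x,h)=\tfrac12|g|^2+\int\Lambda(1+c(z))\,M(x,dz).\tag{1.4}$$

It is convex in $h$. We call a field *bounded* if, for some $\beta>0$ and $K\ge1$, we have everywhere

$$\eta\le\beta,\qquad0<1+c\le K.\tag{1.5}$$

We will often require in addition

$$1+c\ge1/K.\tag{1.6}$$

The same conditions make sense for a predictable process $h_t$, and a field defines the process $h(X_{t-})$. Let $e_t>0$ be the stochastic exponential of $\int g\,dW+\int c\,d\tilde\mu$, and set $dP^h_x=e_t\,dP_x$ on $F_t$. Write

$$\kappa^2=2K\beta,\qquad\beta_r=\frac r{r-1}K^{1/(r-1)}\beta\quad(r>1).$$

Thus $\beta_2=\kappa^2$, and $\beta_r$ decreases to $\beta$ as $r\to\infty$.

**Lemma 1.2** *Under (1.5) we have $|h|\le\kappa$, the process $e_t$ is a square integrable martingale, and*

$$E^h_x|\varphi(X_t)|\le\big(e^{\beta_rt}\,\Phi_t|\varphi|^r(x)\big)^{1/r}.\tag{1.7}$$

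*If (1.6) also holds, then for any initial law and any $\Gamma\in F_t$,*

$$P^h(\Gamma)\ge e^{-2K^2\beta t}P(\Gamma)^2.\tag{1.8}$$

**Proof.** Comparing second derivatives, we find

$$s^a-1-a(s-1)\le a(a-1)K^{a-1}\Lambda(s)\qquad(0<s\le K,\ a>1),$$

$$s^{-1}-2+s\le2K^2\Lambda(s)\qquad(s\ge1/K).$$

The case $a=2$ gives $|h|\le\kappa$. By Itô's formula,

$$e_t^a\exp\Big(-\int_0^t\Big\{\tfrac12a(a-1)|g|^2+\int[(1+c)^a-1-ac]\,M(X_s,dz)\Big\}ds\Big)$$

is a positive local martingale. Hence $Ee_t^a\le\exp(a(a-1)K^{a-1}\beta t)$ for $a>1$. The same bound holds at stopping times not exceeding $t$, which gives the martingale property. Hölder's inequality with $a=r/(r-1)$ yields (1.7).

Under (1.6) we may take $a=-1$, and we get $Ee_t^{-1}\le e^{2K^2\beta t}$. The Cauchy-Schwarz inequality yields (1.8). $\square$

For a bounded field, $\Phi^h_t\varphi(x)=E^h_x\varphi(X_t)$ is a Markov semigroup. By (1.7) with $r=2$,

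$$\|\Phi^h_t\varphi\|_p\le e^{\kappa^2t/2}\|\varphi\|_p,\qquad p\ge2.\tag{1.9}$$

We put $R^h_\alpha=\int_0^\infty e^{-\alpha t}\Phi^h_t\,dt$ and $R_\alpha=R^0_\alpha$.

**Lemma 1.3** *Let $u\in\mathcal D$. For $x$ outside a null set depending only on $u$, for every predictable $h_t$ satisfying (1.5), and for almost every $t$,*

$$E^h_xu(X_t)=u(x)+E^h_x\int_0^t\big[Lu(X_s)+h_s\cdot Du(X_s)\big]ds.\tag{1.10}$$

*For a bounded field, $\Phi^h_t$ is strongly continuous on $L^2$, and its generator is $L_h=L+h\cdot D$ with domain $\mathcal D$.*

**Proof.** Disintegrate $P_m$. For almost every $x$, $N^u$ is a square integrable $P_x$-martingale with the same projection, and its defining formula holds for almost every $t$. Thus

$$E_x[e_tN^u_t]=E_x\int_0^te_s\,h_s\cdot Du(X_s)\,ds,$$

which is (1.10).

For a field, the same computation under $P_m$ gives $\Phi^h_tu-u=\int_0^t\Phi^h_sL_hu\,ds$ in $L^2$ for every $t$. With (1.9), this shows that $\Phi^h_t$ is strongly continuous and that its generator extends $L_h$. By (1.1),

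$$\|DR_\alpha\varphi\|_2^2\le2\alpha^{-1}\|\varphi\|_2^2.\tag{1.11}$$

So $\alpha-L_h=(I-h\cdot DR_\alpha)(\alpha-L)$ maps $\mathcal D$ onto $L^2$ when $\alpha>2\kappa^2$. Therefore the generator equals $L_h$. $\square$

# 2 Invariant Measure

## 2.1 Ergodic Problem

Let $V$ be a compact metric space. The data are a cost $f(x,v)$ and coefficients $h(x,v)=(g(x,v),c(x,v,z))$ such that

$$\begin{cases}f,\ g,\ c\text{ are Borel, and }f\text{ is bounded},\\ f(x,\cdot)\text{ and }h(x,\cdot)\text{ are continuous on }V,\\ h\text{ satisfies (1.5) and (1.6)}.\end{cases}\tag{2.1}$$

We write $\|f\|_p$ for the norm of $\sup_v|f(\cdot,v)|$.

A *control* is a predictable process $v_t$ in $V$. It defines $P^v_x$ through $h(X_{t-},v_t)$, and its cost is

$$J_x(v)=\limsup_{T\to\infty}\frac1TE^v_x\int_0^Tf(X_t,v_t)\,dt.\tag{2.2}$$

A *feedback* is a Borel map $v:E\to V$. We write $f_v=f(\cdot,v(\cdot))$, and $\Phi^v_t$, $R^v_\alpha$, $L_v$ for the objects attached to the field $h(x,v(x))$.

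## 2.2 The Entropy Threshold

Fix a bounded field $h$, and let $S_t$ be the adjoint of $\Phi^h_t$. It is a positive contraction of $L^1$ which preserves integrals. An *invariant density* is a probability density fixed by every $S_t$.

**Lemma 2.1** *If $m$ is ergodic for $\Phi_t$, a bounded field has at most one invariant density, and this density is positive almost everywhere.*

**Proof.** Let $\rho\ge0$ be nonzero, integrable and fixed by every $S_t$. Put $A=\{\rho>0\}$. Then $\Phi^h_t1_{A^c}=0$ almost everywhere on $A$. Since $e_t>0$, the same is true of $\Phi_t1_{A^c}$, and ergodicity gives $m(A)=1$.

If $\rho_1\ne\rho_2$ were invariant densities, the functions $(\rho_1-\rho_2)^\pm$ would be nonzero and fixed, with disjoint supports. This is impossible. $\square$

**Theorem 2.2** *Assume (1.2), and let $\beta<\beta_*$ and $K\ge1$. For every sufficiently large $p<\infty$ there are $C,\nu>0$ with the following properties.*

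*(i) Every field satisfying (1.5) has a unique invariant density $\rho_h$, and $\|\rho_h\|_q\le C$.*

*(ii) If the field also satisfies (1.6), then with $m_h=\rho_h\,m$,*

$$\|\Phi^h_t\varphi-m_h(\varphi)\|_p\le Ce^{-\nu t}\|\varphi\|_p.\tag{2.3}$$

**Proof.** Choose $\gamma>\beta$ and $p_0,T,\delta$ as in (1.3). Let $p=rp_0\ge2$, with $r$ so large that $\beta_r<\gamma$. If $m(\varphi\ne0)\le\delta$, then (1.7) and (1.3) give

$$\|\Phi^h_T\varphi\|_p\le e^{\beta_rT/r}\,\big\|\Phi_T|\varphi|^r\big\|_{p_0}^{1/r}\le\theta\|\varphi\|_p,\qquad\theta=e^{(\beta_r-\gamma)T/r}<1.$$

A unit vector of $L^p$, split at the level $\delta^{-1/p}$, is the sum of such a function and of a function bounded by $\delta^{-1/p}$. By duality,

$$\|S_T\xi\|_q\le\theta\|\xi\|_q+\delta^{-1/p}\|\xi\|_1.$$

Iterating and using (1.9), we obtain constants $C_1,\nu_1>0$, independent of $h$, such that

$$\|S_t\xi\|_q\le C_1e^{-\nu_1t}\|\xi\|_q+C_1\|\xi\|_1.\tag{2.4}$$

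Any weak limit point in $L^q$ of $t^{-1}\int_0^tS_s1\,ds$ is an invariant density of norm at most $C_1$. With Lemma 2.1, this proves (i).

For (ii), fix $\tau$ so large that

$$C_1e^{-\nu_1\tau}\le\tfrac12,\qquad8C_1\|\Phi_\tau-m\|_{L^p\to L^p}\le\tfrac14.$$

Let $\xi\ne0$ have mean zero. If $\|\xi\|_q>4C_1\|\xi\|_1$, then (2.4) gives

$$\|S_\tau\xi\|_q\le\tfrac34\|\xi\|_q.\tag{2.5}$$

Otherwise the densities $\rho_\pm=2\xi^\pm/\|\xi\|_1$ have $L^q$ norm at most $8C_1$. Hence $P_{\rho_\pm}(X_\tau\in B)\ge1/4$ whenever $m(B)\ge1/2$. In the spirit of [16, Theorem 2.1], we carry this over to the controlled process. By (1.8),

$$P^h_{\rho_\pm}(X_\tau\in B)\ge\varepsilon:=e^{-2K^2\beta\tau}/16.$$

Every set or its complement has measure at least $1/2$. Therefore

$$\|S_\tau\xi\|_1\le(1-\varepsilon)\|\xi\|_1.\tag{2.6}$$

Following Hairer and Mattingly [12], consider the norm $\|\xi\|_1+b\|\xi\|_q$ with $b=\varepsilon/(2C_1)$. In the first case, (2.5) and $\|\xi\|_1\le\|\xi\|_q$ show that $S_\tau$ multiplies this norm by at most $1-b/(4+4b)$. In the second case, (2.4) and (2.6) give the factor $1-\varepsilon/2$.

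So $\|S_t\xi\|_q\le Ce^{-\nu t}\|\xi\|_q$ for all $\xi$ of mean zero. Applying this to $\xi-m(\xi)\rho_h$ for arbitrary $\xi\in L^q$, we get (2.3) by duality. $\square$

## 2.3 Lévy Processes on Compact Groups

Let $E=G$ be a compact connected Lie group with Haar measure $m$. Let $X$ be a Lévy process on $G$, with left invariant diffusion fields $Y_i$ and with jumps $x\mapsto xz$ of intensity $M(dz)$. Then

$$Du(x)=\big((Y_iu(x))_i,\ u(xz)-u(x)\big),$$

and both $L$ and $D$ commute with left translations. The span of the matrix coefficients is dense and invariant under $\Phi_t$. So $C^\infty(G)$ is a core for $L$, and by (1.1) for every $L_h$.

In this setting singular invariant measures can be excluded too.

**Theorem 2.3** *Let $X$ be a Lévy process on $G$ satisfying (1.2). If a field satisfies (1.5) with $\beta<\beta_*$, then $\rho_h\,m$ is the only invariant probability measure of $\Phi^h_t$.*

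**Proof.** Let $\chi$ be an invariant probability. For smooth $u$, Itô's formula holds from every starting point and $L_hu$ is bounded. Hence $\int L_hu\,d\chi=0$.

Take a smooth positive probability density $k$, and put

$$\rho(y)=\int k(yx^{-1})\,\chi(dx),\qquad\bar h(y)=\frac1{\rho(y)}\int k(yx^{-1})\,h(x)\,\chi(dx).$$

By convexity, $\bar h$ satisfies (1.5). Apply the identity $\int L_hu\,d\chi=0$ to $x\mapsto u(ax)$, and integrate against $k(a)\,m(da)$. This gives $\int(L_{\bar h}u)\,\rho\,dm=0$ on a core.

Thus $\rho=\rho_{\bar h}$, and $\|\rho\|_q\le C$ by Theorem 2.2. Letting $k$ concentrate at the identity, we see that $\chi$ has a density. Lemma 2.1 concludes the proof. $\square$

# 3 Hamilton-Jacobi-Bellman Equation

In this section we assume (1.2) and (2.1). The number $\beta$ is arbitrary until Corollary 3.5. The Hamiltonian is

$$H(x,\xi)=\min_{v\in V}\{h(x,v)\cdot\xi+f(x,v)\}.$$

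It is $\kappa$-Lipschitz in $\xi$. By measurable selection, each $u\in\mathcal D$ has a *minimizing feedback*, which attains $H(x,Du(x))$.

Suppose that $Lu+H(\cdot,Du)=F$, and that $Lu'+H'(\cdot,Du')=F'$ for a second cost $f'$. If $v,v'$ are minimizing feedbacks for $u,u'$, and $\Delta=\sup_V|f-f'|$, then

$$L_{v'}(u-u')\ge F-F'-\Delta,\qquad L_v(u-u')\le F-F'+\Delta.\tag{3.1}$$

**Proposition 3.1** *For each $\alpha>0$ the equation*

$$Lu_\alpha+H(\cdot,Du_\alpha)=\alpha u_\alpha\tag{3.2}$$

*has a unique solution in $\mathcal D\cap L^\infty$. For almost every $x$ and every control,*

$$u_\alpha(x)\le E^v_x\int_0^\infty e^{-\alpha t}f(X_t,v_t)\,dt,\tag{3.3}$$

*with equality for a minimizing feedback.*

**Proof.** Fix $\alpha_0>\max(\alpha,2\kappa^2)$ and $\varphi\in L^\infty$. By (1.11), the map $\zeta\mapsto H(\cdot,DR_{\alpha_0}\zeta)+\varphi$ is a strict contraction of $L^2$. So the equation

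$$\alpha_0u-Lu-H(\cdot,Du)=\varphi$$

has a unique solution $u=\mathcal T\varphi$ in $\mathcal D$. It equals $R^v_{\alpha_0}(f_v+\varphi)$ for a minimizing feedback, so it is bounded.

By (3.1) and the positivity of the resolvents, $\mathcal T$ is $\alpha_0^{-1}$-Lipschitz in $L^\infty$. Thus $u\mapsto\mathcal T((\alpha_0-\alpha)u)$ has a unique fixed point, which is $u_\alpha$.

Let $y(t)$ be the right side of (1.10) for $u=u_\alpha$. It is bounded and absolutely continuous. For almost every $x$, the process spends no time in the null set where (3.2) fails. So $y'\ge\alpha y-E^v_xf(X_t,v_t)$, with equality for a minimizing feedback. Integration gives (3.3). $\square$

Call a feedback $v$ *$p$-stable* if there is a probability $m_v$ with density in $L^q$ such that

$$\sup\big\{\|\alpha R^v_\alpha\varphi-m_v(\varphi)\|_p:\ \varphi\in L^\infty,\ \|\varphi\|_p\le1\big\}\to0\quad\text{as }\alpha\to0.$$

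No rate is prescribed. Clearly (2.3) implies this property.

**Theorem 3.2** *Assume (1.2) and (2.1), and let $2\le p<\infty$. The following conditions are equivalent.*

*(a) Every feedback is $p$-stable.*

*(b) There are $\delta,C>0$ such that, for every feedback $v$, every $u\in\mathcal D\cap L^p$ and every $\varphi\ge0$ in $L^p$,*

$$m(u>0)\le\delta\ \text{ and }\ L_vu\ge-\varphi\text{ on }\{u>0\}\quad\Longrightarrow\quad\|u^+\|_p\le C\|\varphi\|_p.$$

*(c) There is $C\ge1$ such that for every cost $f$ as in (2.1) there is a constant $\lambda$ with*

$$|\lambda|+\alpha^{-1}\|\alpha u_\alpha-\lambda\|_p\le C\|f\|_p,\qquad0<\alpha\le1/C.$$

*When they hold, the problem*

$$Lw+H(\cdot,Dw)=\lambda,\qquad m(w)=0,\tag{3.4}$$

*has a unique solution $(w,\lambda)$ in $(\mathcal D\cap L^p)\times\mathbb R$, and $u_\alpha-m(u_\alpha)\to w$ in $L^p$. For two costs we have*

$$|\lambda-\lambda'|+\|w-w'\|_p\le C\|f-f'\|_p.\tag{3.5}$$

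*Finally, if $\hat v$ is a minimizing feedback for $w$, then for almost every $x$*

$$\lambda=J_x(\hat v)=\inf_vJ_x(v).\tag{3.6}$$

*The infimum runs over all controls, and for $\hat v$ the upper limit in (2.2) is a limit.*

Condition (b) is a maximum principle on sets of small measure, of the kind known for elliptic operators (cf. Berestycki, Nirenberg and Varadhan [4]). It involves $v$ only on the small set $\{u>0\}$. This is what allows us to paste a sequence of bad feedbacks into a single one.

We will use Kato's inequality (cf. Arendt [3]) in the following form. Let $u\in\mathcal D$ and $0\le\varphi\in L^2$, with $L_vu\ge-\varphi$ on $\{u>0\}$. By positivity,

$$\Phi^v_\varepsilon u^+-u^+\ge1_{\{u>0\}}(\Phi^v_\varepsilon u-u).$$

Apply $\varepsilon^{-1}\int_0^t\Phi^v_s\,ds$ and let $\varepsilon\to0$. We get $u^+\le\Phi^v_tu^++\int_0^t\Phi^v_s\varphi\,ds$. Integrating against $\alpha e^{-\alpha t}dt$ over $[0,2/\alpha]$ gives

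$$\tfrac34u^+\le\alpha R^v_\alpha u^++I^v_\alpha\varphi,\qquad I^v_\alpha=\int_0^{2/\alpha}\Phi^v_s\,ds.\tag{3.7}$$

By (1.9), for fixed $\alpha$ the operators $I^v_\alpha$ are bounded on $L^2$ and on $L^p$, uniformly in $v$.

**Lemma 3.3** *Condition (a) implies condition (b).*

**Proof.** Suppose that (b) fails, and put $\delta_1=1$. Given $\delta_n$, choose $v_n,u_n,\varphi_n$ such that, with $A_n=\{u_n>0\}$,

$$m(A_n)\le\delta_n,\qquad L_{v_n}u_n\ge-\varphi_n\text{ on }A_n,\qquad\|u_n^+\|_p=1,\qquad\|\varphi_n\|_p\le1/n.$$

By dominated convergence there is $\varepsilon_n>0$ such that

$$\|F\|_2\le n\varepsilon_n\quad\Longrightarrow\quad\big\|u_n^+\wedge|F|\big\|_p\le1/n.$$

Then choose $\delta_{n+1}\le\delta_n/2$ so small that $2\kappa\|1_BDu_n\|_2\le\varepsilon_n$ whenever $m(B)\le2\delta_{n+1}$.

Put $B_n=\bigcup_{k>n}A_k$, so that $m(B_n)\le2\delta_{n+1}$. The sets $A_n\setminus B_n$ are disjoint. Let $v$ be a feedback which equals $v_n$ on $A_n\setminus B_n$ for every $n$. Then

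$$L_vu_n\ge-\varphi_n-\zeta_n\ \text{ on }A_n,\qquad\zeta_n=2\kappa1_{B_n}|Du_n|,\qquad\|\zeta_n\|_2\le\varepsilon_n.$$

Since $v$ is $p$-stable, there is $\alpha$ such that

$$\|\alpha R^v_\alpha\varphi\|_p\le\tfrac12\|\varphi\|_p+m_v(\varphi)$$

for bounded $\varphi\ge0$. By monotone convergence this holds for all $\varphi\ge0$ in $L^p$. From (3.7),

$$\tfrac34u_n^+\le\alpha R^v_\alpha u_n^++I^v_\alpha\varphi_n+u_n^+\wedge I^v_\alpha\zeta_n.$$

The last two terms tend to zero in $L^p$. Moreover $m_v(u_n^+)\to0$, because $m_v$ has an $L^q$ density and $m(A_n)\to0$. Taking norms we obtain $3/4\le1/2$, a contradiction. $\square$

**Lemma 3.4** *Assume (b). Let $u\in\mathcal D\cap L^p$, $a\in\mathbb R$ and $0\le\varphi\in L^p$. If two feedbacks satisfy $L_vu\ge a-\varphi$ and $L_{v'}u\le a+\varphi$, then*

$$|a|+\|u-m(u)\|_p\le C\|\varphi\|_p,\tag{3.8}$$

*with $C$ independent of $u,a,\varphi,v,v'$.*

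**Proof.** We may assume $\delta<1/2$. Changing $u$ into $-u$ if necessary, we may also assume $a\ge0$. Choose quantiles $b'\le b$ with

$$m(u>b)\le\delta\le m(u\ge b),\qquad m(u<b')\le\delta\le m(u\le b').$$

By (b),

$$\|(u-b)^+\|_p\le C\|\varphi\|_p,\qquad\|(b'-u)^+\|_p\le C(a+\|\varphi\|_p).\tag{3.9}$$

Let $A=\{u\ge b\}$ and $B=\{u\le b'\}$. By (1.2) there is $t\ge1$, independent of $u$, such that $P_m(X_0\in A,\ X_t\in B)\ge\delta^2/2$. By (1.8),

$$\int_A\Phi^v_t1_B\,dm\ge\varepsilon:=\tfrac14\delta^4e^{-2K^2\beta t}.$$

We have $\Phi^v_tu-u\ge at-\int_0^t\Phi^v_s\varphi\,ds$. On $A$ this implies

$$at+(b-b')\,\Phi^v_t1_B\le\Phi^v_t(u-b)^++\int_0^t\Phi^v_s\varphi\,ds.$$Integrate over $A$, and use (1.9) and the first bound in (3.9). We get $a\delta+(b-b')\varepsilon\le C\|\varphi\|_p$. Together with (3.9), this gives (3.8). $\square$

**Proof of Theorem 3.2.** *Step 1: (b) implies (c), (3.4) and (3.5).* Put $w_\alpha=u_\alpha-m(u_\alpha)$ and $\lambda_\alpha=\alpha\,m(u_\alpha)$. For a minimizing feedback we have $L_vw_\alpha=\lambda_\alpha+\alpha w_\alpha-f_v$. Lemma 3.4 gives

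$$|\lambda_\alpha|+\|w_\alpha\|_p\le C(\alpha\|w_\alpha\|_p+\|f\|_p).$$

For small $\alpha$ the first term on the right is absorbed. Next, (3.1) and Lemma 3.4 give

$$|\lambda_\alpha-\lambda_{\alpha'}|+\|w_\alpha-w_{\alpha'}\|_p\le C\|\alpha w_\alpha-\alpha'w_{\alpha'}\|_p\le C(\alpha+\alpha')\|f\|_p.$$

So $(w_\alpha,\lambda_\alpha)$ converges to a pair $(w,\lambda)$, and (c) holds.

By (1.1), $\kappa\|Du\|_2\le\frac12\|Lu\|_2+\kappa^2\|u\|_2$. Apply this to $u=w_\alpha-w_{\alpha'}$ and use (3.2). It follows that $Lw_\alpha$ and $Dw_\alpha$ converge in $L^2$. Hence $w\in\mathcal D$ and (3.4) holds. Finally, (3.1) and Lemma 3.4 give (3.5) for any two solutions, and in particular uniqueness.

*Step 2: (b) implies (a).* Freezing a feedback $v$ gives a system with a single action, which still satisfies (b). Step 1, with a bounded cost $\varphi$, gives

$$\|\alpha R^v_\alpha\varphi-\lambda(\varphi)\|_p\le C\alpha\|\varphi\|_p,\qquad|\lambda(\varphi)|\le C\|\varphi\|_p.$$

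The functional $\lambda$ is linear and positive, with $\lambda(1)=1$. So it is a probability with an $L^q$ density.

*Step 3: (c) implies (b).* Let $\varphi\ge0$ be bounded, with $\|\varphi\|_p=1$ and $m(\varphi\ne0)\le\delta$. Write $-U_\alpha$ and $-l$ for the function $u_\alpha$ and the constant $\lambda$ of the cost $-\varphi$. By Proposition 3.1, $R^v_\alpha\varphi\le U_\alpha$ for every feedback, with equality for one of them. Using that one, we have for any $T$

$$U_\alpha\le\int_0^T\Phi^v_t\varphi\,dt+e^{-\alpha T/2}\,U_{\alpha/2}.$$

By (1.7) with $r=3/2$, the integral has $L^1$ norm at most $C_T\|\varphi\|_{3/2}\le C_T\delta^{1/6}$. By (c), $\alpha\|U_{\alpha/2}\|_p\le4C$. Therefore

$$\|\alpha U_\alpha\|_p\le|l|+C\alpha\le\|\alpha U_\alpha\|_1+2C\alpha\le C_T\delta^{1/6}+4Ce^{-\alpha T/2}+2C\alpha.$$

Choose $\alpha$, then $T$, then $\delta$, so that the right side is at most $1/2$. By monotone convergence, $\|\alpha R^v_\alpha\varphi\|_p\le\frac12\|\varphi\|_p$ for all feedbacks and all $\varphi\ge0$ in $L^p$ with $m(\varphi\ne0)\le\delta$. Now (3.7) gives (b). With Lemma 3.3, the three conditions are equivalent.

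*Step 4: optimality.* By (c), $\sum_n\|n^{-1}u_{1/n}-\lambda\|_p^p<\infty$. So $n^{-1}u_{1/n}\to\lambda$ almost everywhere. The upper Cesàro limit of a bounded function dominates its upper Abel limit. Hence (3.3) gives $J_x(v)\ge\lambda$ for all controls, for $x$ outside a single null set.

The pair $(w,\lambda)$ also solves (3.4) for the system frozen at $\hat v$. So $\alpha R^{\hat v}_\alpha f_{\hat v}(x)\to\lambda$ along $\alpha=1/n$, for almost every $x$. The $\alpha$-derivative of this quantity is bounded by $2\sup|f|/\alpha$, so the convergence holds as $\alpha\to0$. The Hardy-Littlewood Tauberian theorem gives the convergence of the Cesàro means, and (3.6) follows. $\square$

**Corollary 3.5** *Assume (1.2), and (2.1) with $\beta<\beta_*$. Then all the conclusions of Theorem 3.2 hold for every sufficiently large $p<\infty$. In particular, if $\beta_*=\infty$, they hold for every control system satisfying (2.1).*

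**Proof.** Theorem 2.2(ii) gives condition (a). $\square$

On groups the potential is regular, although the noise need not be smoothing.

**Corollary 3.6** *In Corollary 3.5, let $X$ be a Lévy process on $G$ as in Section 2.3. Suppose that $h$ does not depend on $x$, and that $f$ is Lipschitz in $x$, uniformly in $v$. Then $w$ is Hölder continuous with every exponent less than one. If moreover $X$ is a compound Poisson process, then (3.4) and (3.6) hold at every point, with $\hat v$ minimizing for the continuous version of $w$.*

**Proof.** Use a bi-invariant metric, and let $\mathbf 1$ be the identity of $G$. The function $w(a\,\cdot)$ solves (3.4) for the cost $f(ax,v)$. By (3.5),

$$\|w(a\,\cdot)-w\|_p\le C\operatorname{dist}(a,\mathbf 1).$$

So $w\in W^{1,p}(G)$ for all large $p$, and Morrey's inequality applies.

In the compound Poisson case both sides of (3.4) are continuous, so the equation holds everywhere. Dynkin's formula for the bounded function $w$ then gives (3.6) at every point. $\square$

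**Remark 3.7** By conditioning on $F_s$, (3.6) holds at every $x$ for which the law of some $X_s$ is absolutely continuous with respect to $m$.

This applies to the model of [16]. Its Green function at time one is bounded above and below ([16, Theorem 1.1 and (1.33)]). Hence (1.2) holds and $\beta_*=\infty$. Its controls satisfy (2.1), and its $W^{2,p}$ solutions belong to $\mathcal D$. We thus recover optimality from every state. We also obtain the uniqueness of the potential up to a constant, which was left open in [16, Remark 3.7]. $\square$

# 4 Sharpness of the Threshold

## 4.1 Three Examples

For a symmetric Lévy process on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, define the exponent $\psi$ by $\Phi_te^{2\pi ik\cdot x}=e^{-t\psi(k)}e^{2\pi ik\cdot x}$.

**Example 4.1 (Singular noise with no restriction on $\beta$)** On $\mathbb T$, let $X$ jump by $\pm2^{-n}$, each at rate $a_n=\sqrt{\log(n+1)}$, for $n\ge1$. If $2^{n-2}\le|k|<2^{n-1}$, then $\psi(k)\ge2a_n$. So (1.2) holds, $\Phi_t$ is compact, and $\beta_*=\infty$. Theorem 2.3 applies to all bounded fields, and Corollary 3.5 to all systems (2.1).

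However, every transition probability is singular. Fix $t>0$, start from $0$, and put

$$Y_J(x)=\sum_{j=1}^J\cos(2\pi2^jx).$$

Since $\psi(2^j)\le Ca_j$, we have $E\,Y_J(X_t)\ge J^{1-o(1)}$. Write $X_t=\sum_n2^{-n}N_n$ with independent integers $N_n$ of variance $2ta_n$. Changing $N_n$ by one changes $Y_J(X_t)$ by at most $C\min(1,2^{J-n})$. The Efron-Stein inequality gives $\operatorname{Var}Y_J(X_t)\le CtJa_J$. Under $m$, the function $Y_J$ has mean zero and variance $J/2$.

The sets $\{Y_J>J^{3/4}\}$ therefore separate the law of $X_t$ from $m$. Singularity is preserved by translations and by Girsanov's transformation. So no feedback satisfies the Doeblin condition of [16]. $\square$

**Example 4.2 (A reflected diffusion)** Let $X$ be Brownian motion with drift $-b<0$, reflected on $[0,\infty)$. Then $m$ is the exponential law of parameter $2b$, and its Poincaré inequality gives the gap $b^2/2$. Thus $\beta_*\ge b^2/2$.

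The constant field $g=b$ has entropy rate $b^2/2$. It produces reflected Brownian motion without drift, which has no invariant probability. Hence $\beta_*=b^2/2$, and Theorem 2.2 fails at $\beta=\beta_*$. $\square$

**Example 4.3 (Six rotations)** On $SO(3)$, let $X$ jump by the rotations of angle $\pm\arccos(-3/5)$ about the three coordinate axes, each at rate one.

Lubotzky, Phillips and Sarnak [15] proved that these rotations generate a free group $\Gamma$ of rank three, and that their sum has norm $2\sqrt5$ on the mean zero functions of $L^2(S^2)$. Every irreducible representation of $SO(3)$ occurs in $L^2(S^2)$. So (1.2) holds and $\beta_*\ge6-2\sqrt5$.

Fix $s>\sqrt5$. At each point of $\Gamma$ other than the identity, multiply by $s$ the rate of the jump which shortens the word, and by $1/s$ the five other rates. Use no control elsewhere. The word length decreases at rate $s$ and increases at rate $5/s<s$. So there is an invariant probability carried by $\Gamma$, while $m$ remains invariant.

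The entropy rate is at most $\Lambda(s)+5\Lambda(1/s)$, which tends to $6-2\sqrt5$ as $s\downarrow\sqrt5$. By Theorem 2.3, $\beta_*=6-2\sqrt5$, and this number is the exact threshold for unique ergodicity. $\square$

## 4.2 A Converse for Lévy Noise

Here (1.2) is not assumed. The second step below is modelled on Ledoux's semigroup proof [14] of E. Milman's theorem [17] that concentration implies isoperimetry under nonnegative curvature.

**Theorem 4.4** *Let $X$ be a symmetric Lévy process on $\mathbb T^d$ with $\psi(k)>0$ for $k\ne0$. If $\beta>2\beta_*$, there is a field which satisfies (1.5) for some $K$ and has no invariant density. For this field there is a Borel set $A$ such that $T^{-1}\int_0^TP^h_m(X_t\in A)\,dt$ has no limit.*

**Proof.** Fix $\beta_*<\gamma'<\gamma$ and $2\gamma<\beta'<\beta$.

*Step 1: slowly decaying functions with a single scale of values.* Choose $Q>1$ with $e^{-2\gamma'}-1/\log Q\ge e^{-2\gamma}$. By Definition 1.1 there are functions $u\ge0$, with supports of arbitrarily small measure, such that

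$$E_m[u(X_0)u(X_2)]=\|\Phi_1u\|_2^2>e^{-2\gamma'}\|u\|_2^2.$$

Let $s$ be uniform on $[0,1)$, and split $u$ into the pieces

$$u_j=u\,1_{\{Q^{j+s}\le u<Q^{j+s+1}\}},\qquad j\in\mathbb Z.$$

Two positive values $a,b$ fall in different pieces with probability at most $|\log(a/b)|/\log Q$. Also $ab\,|\log(a/b)|\le(a^2+b^2)/2$. So for some $s$,

$$\sum_j\|\Phi_1u_j\|_2^2\ge\|\Phi_1u\|_2^2-\frac{\|u\|_2^2}{\log Q}>e^{-2\gamma}\sum_j\|u_j\|_2^2.$$

Keep a suitable piece and normalize it. We obtain a function, again called $u$, with $\|\Phi_1u\|_2\ge e^{-\gamma}\|u\|_2$. Its support has arbitrarily small measure $\delta>0$, and there it takes values in $[1/Q,1]$. By the spectral theorem and Jensen's inequality,

$$\|\Phi_tu\|_2^2\ge e^{-2\gamma t}\,\delta\,Q^{-2},\qquad t\ge1.\tag{4.1}$$

*Step 2: a pointwise entropy bound.* For smooth $F>0$ put

$$\Psi(F)=L(F\log F)-(1+\log F)LF=\frac{|\sigma^*\nabla F|^2}{2F}+\int F\,\Lambda\Big(\frac{F(\cdot+z)}F\Big)M(dz).$$

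This expression is convex in $F$, and $\Phi_s$ is an average of translations. So $\Psi(\Phi_sF)\le\Phi_s\Psi(F)$, and

$$\Phi_t(F\log F)-\Phi_tF\log\Phi_tF=\int_0^t\Phi_s\Psi(\Phi_{t-s}F)\,ds\ge t\,\Psi(\Phi_tF).\tag{4.2}$$

Take $t=\log(2/\delta)/\beta'$. Mollify $u$, losing at most a factor two in (4.1). Put $F=1+u/\delta$ and $\phi=\Phi_tF$. Since $1\le F\le2/\delta$, (4.1) and (4.2) give

$$\Psi(\phi)\le\beta'\phi,\qquad\|\phi\|_1\le2,\qquad\|\phi\|_2^2\ge c_0\,\delta^{2\gamma/\beta'-1},\tag{4.3}$$

with $c_0>0$ independent of $\delta$. The last exponent is negative. So there are smooth functions $\phi_n\ge1$ which satisfy the first two bounds and have $\|\phi_n\|_2\ge2^n$.

*Step 3: fields with prescribed invariant measures.* Choose $K$ with $\beta'\le\beta\Lambda(1/K)$, and put $\omega(s)=\min(s,K,Ks^2)$. Define $h_n$ by

$$g_n=\sigma^*\nabla\log\phi_n,\qquad1+c_n(x,z)=\omega\big(\phi_n(x+z)/\phi_n(x)\big).$$

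For $s\ge1/K$ we have $\Lambda(\omega(s))\le\Lambda(s)$. For $s<1/K$ we have $\Lambda(\omega(s))\le1\le\Lambda(s)/\Lambda(1/K)$. So $h_n$ satisfies (1.5), by (4.3).

The local part of $L_{h_n}$ is $\frac12\phi_n^{-2}\operatorname{div}(\phi_n^2\sigma\sigma^*\nabla\,\cdot)$. Since $\omega(s)=s^2\omega(1/s)$, the weight $\phi_n(x)^2(1+c_n(x,z))$ is symmetric in $x$ and $x+z$. Hence $\rho_n=4^{-n}\phi_n^2$ satisfies

$$\int(L\varphi+h_n\cdot D\varphi)\,\rho_n\,dm=0\quad\text{for smooth }\varphi.\tag{4.4}$$

*Step 4: superposition.* Since $\sum\sqrt{\rho_n}$ is integrable, $\rho=\sum\rho_n$ is finite almost everywhere. On the other hand $m(\rho)=\infty$. Set $h=\rho^{-1}\sum\rho_nh_n$ where $\rho<\infty$, and $h=0$ elsewhere. Let $\rho^N$ and $h^N$ be the corresponding objects for the first $N$ terms. All these fields satisfy (1.5), by convexity.

By (4.4), the measure $\rho^Nm$ is invariant for $h^N$. For $\varphi\in\mathcal D$ we have $L_{h^N}\varphi\to L_h\varphi$ in $L^2$. By (1.9) and the Trotter-Kato theorem, the semigroups converge strongly. Fatou's lemma then gives $S_t\rho\le\rho$, where $S_t$ is the adjoint of $\Phi^h_t$.

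Suppose that $h$ has an invariant density $\rho'$. For each $s>0$, the function $\rho\wedge s\rho'$ is integrable and subinvariant, hence invariant. By Lemma 2.1 it is a multiple of $\rho'$, and $\rho'>0$. So $\rho/\rho'$ is constant, which contradicts $m(\rho)=\infty$.

Finally, suppose that the time averages converged for every Borel set. By the Vitali-Hahn-Saks theorem their limit would be an absolutely continuous probability, and it would be invariant. $\square$

**Corollary 4.5** *Let $X$ be as in Theorem 4.4.*

*(i) Every bounded field has an invariant density if and only if $\beta_*=\infty$.*

*(ii) There is $\beta>0$ such that every bounded field of entropy rate at most $\beta$ has an invariant density if and only if $\inf_{k\ne0}\psi(k)>0$.*

**Proof.** The condition $\inf_{k\ne0}\psi(k)>0$ is (1.2), and it implies $\beta_*>0$.

Suppose instead that $\psi(k_n)\to0$ with $k_n\ne0$. Then $k_n\cdot(X_T-X_0)\to0$ in probability on $\mathbb T$. For an arc $I$ of length $\delta$, the functions $\varphi_n(x)=1_I(k_n\cdot x)$ have supports of measure $\delta$, and $\|\Phi_T\varphi_n-\varphi_n\|_{p_0}\to0$. So $\beta_*=0$.

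Both assertions now follow from Theorems 2.2(i) and 4.4. $\square$

**Final Comments:** For Borel costs the null set in (3.6) cannot be removed in general, as the cost $f=1_\Gamma$ in Example 4.3 shows. Theorem 4.4 is a converse to part (i) of Theorem 2.2 only, since its field need not satisfy (1.6). For a general symmetric Lévy process on a torus we have not decided the range $\beta_*\le\beta\le2\beta_*$.
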